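# A Short Proof of the Limits to Classification and Regression Estimation from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of two theorems of Nobel (1999): no regression scheme, and no classification scheme, is weakly consistent for all bivariate stationary ergodic processes. The original proof reduces each theorem to a result obtained by cutting and stacking. Here the digits of the covariate are driven by independent three-state Markov chains, and both theorems follow from a union bound and the Baire category theorem. The conclusions hold even if the covariate is known to be uniformly distributed, the response is binary, and the regression function takes no values other than $0$, $1/3$ and $1$.

*AMS subject classifications.* Primary 62G08; secondary 60G10, 62H30.
*Key words and phrases.* Classification, regression, ergodic processes, Markov chains, Baire category.

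## 1 Introduction

Regression functions and optimal classification rules can be learned from independent, identically distributed data without any knowledge of the underlying distribution. Stone (1977) proved this for nearest neighbor methods, and Devroye and Wagner (1980) proved it for kernel methods. Many extensions to dependent data under mixing conditions are collected in Györfi, Härdle, Sarda and Vieu (1989).

Some positive results survive when the data are only stationary and ergodic. The conditional mean of a bounded process given its infinite past can be consistently estimated; see Algoet (1992) and Morvai, Yakowitz and Györfi (1996). For bounded responses, so can a regression function whose variation obeys known bounds (Morvai, Kulkarni and Nobel (1999)). On the other hand, Györfi and Lugosi (1992) and Györfi, Morvai and Yakowitz (1998) found ergodic processes on which standard kernel and histogram estimates fail. Such examples concern particular methods, and do not settle the general question:

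> Can a single procedure, however elaborate, recover the regression function or the Bayes rule from every stationary ergodic process?

Nobel (1999) showed that it cannot. His proof has three parts. The first is the cutting and stacking construction with which Adams and Nobel (1998) ruled out universal density estimation. The second is an adaptation of that construction to a decision problem, stated as his Theorem A with the details omitted. The third is a pair of reductions, each requiring a separate analysis of the regression functions induced by a piecewise affine map.

We know of no other published proof of these theorems. Nobel reports independent work of Adams (1997) on regression, and a Markov chain construction of Yakowitz and Heyde (1997) that rules out $L_2$ consistent autoregression for square integrable processes. We know these two manuscripts only through his account. Related impossibility theorems were proved by Morvai, Kulkarni and Nobel (1999) for individual sequences and by Hanneke (2021) for nonstationary processes. Neither of those constructions produces a stationary process.

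The proof given here treats regression and classification together, and needs no inductive construction and no result on density estimation. One formula defines all the processes involved, and the only probability estimate is a union bound. The conclusion is also somewhat stronger than Nobel's. In his examples the covariate distribution is unknown and equivalent to Lebesgue measure, while in ours it is always Lebesgue measure itself.

Several ingredients have earlier sources. Playing rapidly oscillating digit functions against a constant is the idea of Adams and Nobel (1998). Our regression functions are the ternary analogues of those in Morvai, Kulkarni and Nobel (1999). The use of Markov chains tuned to defeat a given procedure goes back at least to Ryabko (1988). Yao (2026a) uses countably many independent, slowly switching chains to separate weak from strong testability, and Yao (2026b) defeats tests of independence by a diagonal passage from dependent processes to an independent one. Topological obstructions to consistency appear in Le Cam and Schwartz (1960) and Dembo and Peres (1994); see Loh (2024) for related work on stationary processes. What we add is the family (4)–(5) below, for which the category argument is immediate.

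Section 2 states the two theorems and explains the idea. Section 3 contains the whole proof.

## 2 Statement of Results

Let $\lambda$ be Lebesgue measure on $[0,1]$. Let $d_m(x)\in\{0,1,2\}$ be the $m$th ternary digit of $x$, which is unambiguous outside a countable set. Define $\mathcal Q^*$ to be the family of stationary ergodic processes $\{(X_i,Y_i)\}_{i=1}^\infty$ with values in $[0,1]\times\{0,1\}$ such that $X_1$ has distribution $\lambda$, and $E(Y_1\mid X_1=x)$ is either the constant $1/3$ or one of the functions
$$
I\{d_m(x)=z\},\qquad m\ge 1,\quad z\in\{0,1,2\}.
$$
A negative result for $\mathcal Q^*$ holds for every larger family as well.

### 2.1 Regression Estimation

Consider a stationary process $\{(X_i,Y_i)\}$ with covariate distribution $\mu$ and regression function $g^*(x)=E(Y_1\mid X_1=x)$. Write $D_n=(X_1,Y_1,\dots,X_n,Y_n)$. A regression scheme is a sequence of real valued functions $\hat g_n(x:D_n)$, jointly measurable in $x$ and the data. It is *weakly consistent* for the process if, for every $\epsilon>0$,
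$$
\mu\{x:|\hat g_n(x:D_n)-g^*(x)|>\epsilon\}\to0\quad\text{in probability.}\tag{1}
$$
Consistency for a family means consistency for each of its members.

**Theorem 1** *No regression scheme is weakly consistent for $\mathcal Q^*$. In particular, none is weakly consistent for all stationary ergodic processes with values in $[0,1]\times[0,1]$.*

A scheme is *weakly $L_p$ consistent* if $\int|\hat g_n-g^*|^p\,d\mu\to0$ in probability.

**Corollary 1** *Let $p\ge1$. No regression scheme is weakly $L_p$ consistent for all stationary ergodic processes with $E|Y_1|^p<\infty$.*

**Proof:** By Markov's inequality such a scheme would satisfy (1) throughout $\mathcal Q^*$. $\Box$

### 2.2 Classification

When the response is binary, the probability of error $L(\phi)=P\{\phi(X_1)\ne Y_1\}$ is minimized by the Bayes rule $\phi^*=I\{g^*>1/2\}$. A classification scheme is a sequence of jointly measurable functions $\hat\phi_n(x:D_n)$ with values in $\{0,1\}$. It is *weakly consistent* for the process if
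$$
\mu\{x:\hat\phi_n(x:D_n)\ne\phi^*(x)\}\to0\quad\text{in probability.}\tag{2}
$$

**Theorem 2** *No classification scheme is weakly consistent for $\mathcal Q^*$. In particular, none is weakly consistent for all stationary ergodic processes with values in $[0,1]\times\{0,1\}$.*

The second assertions of Theorems 1 and 2 are exactly Theorems 1 and 2 of Nobel (1999).

**Remark:** For every process in $\mathcal Q^*$ and every rule $\phi$,
$$
L(\phi)-L(\phi^*)=\int_{\{\phi\ne\phi^*\}}|2g^*-1|\,d\lambda\ \ge\ \tfrac13\,\lambda\{\phi\ne\phi^*\}.\tag{3}
$$
Theorem 2 therefore remains true if (2) is relaxed to $L(\hat\phi_n)\to L(\phi^*)$ in probability.

### 2.3 Method of Proof

At each time we draw a fresh symbol $S\in\{0,1,2\}$, and the response records whether $S=0$. The $j$th digit of the covariate is $S$ plus a hidden offset, modulo 3. This offset advances by one with probability $r_j$ at each step, and otherwise stays where it is.

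If every $r_j$ is positive, the offsets mask $S$ completely and the regression function is constant. If a single $r_m$ is zero, the $m$th offset is frozen and the response can be read from the $m$th digit. A consistent scheme must tell these two situations apart. However, its expected behavior at a fixed sample size is continuous in the rates, and the rates of the second kind are dense. The following classical fact then supplies rates of the first kind at which the scheme fails.

**Baire's Theorem** *In a nonempty complete metric space, countably many dense open sets have a point in common.*

Beyond this we use only two textbook facts (see Walters (1982), Chapter 1). A stationary process $\xi$ is called *mixing* if
$$
P\{\xi\in A,\ \theta^n\xi\in B\}\to P\{\xi\in A\}\,P\{\xi\in B\}
$$
for all measurable sets of trajectories $A$ and $B$, where $\theta$ is the shift. Taking $A=B$ invariant shows that a mixing process is ergodic. The first fact is that a stationary, irreducible, aperiodic Markov chain on a finite set is mixing. The second is that mixing need only be checked on a generating semi-algebra.

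## 3 Proofs of Theorems

Let
$$
K=\{r=(r_1,r_2,\dots):0\le r_j\le2^{-j}\text{ for all }j\},\qquad \|r-r'\|=\sum_j|r_j-r_j'|.
$$
The space $K$ is complete, being a closed subset of $\ell_1$. Let $K_0$ consist of the points of $K$ with no zero coordinate, and $K_1$ of those with exactly one.

Let $S_i$, $V_j$ and $U_{i,j}$, for $i,j\ge1$, be independent random variables, with $S_i$ and $V_j$ uniform on $\{0,1,2\}$ and $U_{i,j}$ uniform on $(0,1)$. Write $\oplus$ for addition modulo 3. For $r\in K$ define the offsets
$$
Z_{1,j}=V_j,\qquad Z_{i+1,j}=Z_{i,j}\oplus I\{U_{i,j}<r_j\},\tag{4}
$$
and the observations
$$
X_i=\sum_{j=1}^\infty3^{-j}\,(S_i\oplus Z_{i,j}),\qquad Y_i=I\{S_i=0\}.\tag{5}
$$
Denote the first $n$ observations by $D_n(r)$.

**Lemma 1**

*(a) If $r\in K_0$, then the process (5) belongs to $\mathcal Q^*$ and has $g^*\equiv1/3$.*

*(b) If $r\in K_1$ and $r_m=0$, then for each $z\in\{0,1,2\}$ the process (5), conditioned on $V_m=z$, belongs to $\mathcal Q^*$ and has $g^*(x)=I\{d_m(x)=z\}$.*

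**Proof:** Let $\xi_i$ consist of $S_i$ and those $Z_{i,j}$ for which $r_j>0$. The components of the process $\{\xi_i\}$ are independent. Each is an irreducible aperiodic Markov chain on three states, started from its invariant distribution, and so is stationary and mixing. For events that prescribe finitely many values of finitely many components, probabilities factor over the components, and the mixing property follows. These events form a generating semi-algebra, so $\{\xi_i\}$ is stationary and mixing.

In case (b) the conditioning does not change the law of $\{\xi_i\}$, and it makes $Z_{i,m}=z$ for all $i$. In both cases, then, $(X_i,Y_i)$ is a fixed measurable function of $\xi_i$. Hence the observed process is stationary and mixing, and therefore ergodic.

It remains to find the law of $(X_1,Y_1)$. In case (a) the digits $S_1\oplus V_j$ are independent and uniform given $S_1$. Thus $X_1$ has distribution $\lambda$ and is independent of $S_1$, so $g^*\equiv P\{S_1=0\}=1/3$.

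In case (b) the digits with $j\ne m$ are still independent and uniform given $S_1$, and the $m$th digit is the uniform variable $S_1\oplus z$. So all the digits are independent and uniform, and $X_1$ again has distribution $\lambda$. Finally, $Y_1=1$ exactly when the $m$th digit equals $z$. $\Box$

**Lemma 2** *Let $T_n$ be a measurable function of the first $n$ observations with values in $[0,1]$, and put $F_n(r)=E\,T_n(D_n(r))$. Let $c>0$, and suppose that $F_n(r)\to c$ for every $r\in K_1$. Then there is an $r\in K_0$ for which $F_n(r)$ does not tend to $0$.*

**Proof:** The samples $D_n(r)$ and $D_n(r')$ coincide unless $I\{U_{i,j}<r_j\}\ne I\{U_{i,j}<r'_j\}$ for some $i<n$ and $j\ge1$. By the union bound,
$$
|F_n(r)-F_n(r')|\le n\,\|r-r'\|,
$$
so each $F_n$ is continuous on $K$.

The set $K_1$ is dense in $K$. Indeed, given $r\in K$ and $m\ge1$, replace each zero coordinate $r_j$ by $2^{-j-m}$, and then set the $m$th coordinate to zero. The result lies in $K_1$ and is within $2^{1-m}$ of $r$.

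For each $N\ge1$ the sets
$$
G_N=\{r\in K:F_n(r)>c/2\text{ for some }n\ge N\},\qquad H_N=\{r\in K:r_N>0\}
$$
are open. The set $G_N$ is dense because it contains $K_1$, and $H_N$ is plainly dense. By Baire's theorem some $r$ lies in all of these sets. This $r$ belongs to $K_0$, and $F_n(r)>c/2$ for infinitely many $n$. $\Box$

**Proof of Theorems 1 and 2:** Suppose that $\{h_n\}$ is a regression scheme or a classification scheme that is weakly consistent for $\mathcal Q^*$. Define
$$
T_n(D_n)=\lambda\{x:h_n(x:D_n)>1/2\},
$$
which is measurable by Fubini's theorem.

For a process in $\mathcal Q^*$ we have $\mu=\lambda$, and $g^*$ takes values in $\{0,1/3,1\}$. Therefore $|T_n-\lambda\{g^*>1/2\}|$ is at most $\lambda\{|h_n-g^*|>1/6\}$ in the case of regression, and at most $\lambda\{h_n\ne\phi^*\}$ in the case of classification. By (1) or (2), and bounded convergence,
$$
E\,T_n\to\lambda\{g^*>1/2\}\qquad\text{for every process in }\mathcal Q^*.\tag{6}
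$$

If $r\in K_0$, then Lemma 1(a) and (6) give $F_n(r)\to0$. If $r\in K_1$ and $r_m=0$, then Lemma 1(b) and (6) give
$$
F_n(r)=\frac13\sum_{z=0}^2E\big(T_n(D_n(r))\mid V_m=z\big)\ \to\ \frac13\sum_{z=0}^2\lambda\{d_m=z\}=\frac13 .
$$
This contradicts Lemma 2 with $c=1/3$. $\Box$

**Remark:** The same argument recovers the results on which the original proof rests. Carry out (4) modulo 2, with $V_j$ uniform on $\{0,1\}$, and observe $W_i=\sum_j2^{-j}Z_{i,j}$. As in Lemma 1, this process is stationary and ergodic in both cases. Its marginal density is $1$ in case (a). In case (b) the density is $2$ where the $m$th binary digit equals $z$, and $0$ elsewhere. The proof of Lemma 2 is unchanged.

Taking $T_n=\lambda\{\hat f_n<1/2\}$ and $c=1/2$ shows that no density estimates $\hat f_n$ are weakly $L_1$ consistent for all these processes, which gives the density estimation theorem of Adams and Nobel (1998). Taking $T_n$ to be a decision rule and $c=1$ gives Theorem A of Nobel (1999). His restriction to $m\ge6$ is harmless, since the proof that $K_1$ is dense needs only large $m$.
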